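# Halfway Up the Tree Without Chain-of-Thought: Approximating Branching Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the Strahler number of a binary tree is NC¹-complete, and Dutta, Chakrabarty and Das compute it from a Dyck path with a linear chain of thought (CoT). We ask how well it can be estimated with no CoT, and find a sharp threshold at the factor two. For every ε > 0, a constant number of reweighted heavy-path decompositions estimates the Strahler number of an n-vertex tree within a factor of two, up to an additive ε log n. The procedure runs in AC⁰ on the lattice path, and in a Transformer encoder of constant depth and constant embedding dimension. Every smaller factor is NC¹-hard, even on binary trees. Unconditionally, for 0 < β < α < 1, AC⁰ circuits separate Strahler number at least α log n from at most β log n if and only if α > 2β. Their additive error cannot be lowered to any smaller power of log n. On the adjacency matrix of the same tree, every such separation is L-hard.

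## 1 Introduction

A complete problem shows where a single forward pass of a Transformer should fail, but it does not show how badly. Ganardi and Lohrey (2026) proved that the Strahler number st(T) of a binary tree is NC¹-complete. Dutta, Chakrabarty and Das (2026) accordingly chose it as a benchmark for CoT, and built decoders that compute it in linearly many steps from a tree or from its Dyck path. The Strahler number is a measurement, however, so a wrong answer may still be a good estimate. *How much of it can be obtained before the first CoT step?*

The obvious shallow estimates fail. The logarithm of the number of leaves, and the depth of the heavy-path decomposition, can both be of order log n when st(T) is constant (see Biedl, 2015). The known hardness concerns the exact value. This leaves open everything from an approximation scheme to no useful estimate at all.

Our **contributions** locate the threshold.

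- We compute an estimate E with st(T) ≤ E ≤ 2 st(T) + ε log n in depth O(ε⁻²), by AC⁰ circuits and by an explicit encoder (Theorem 3).
- We strengthen the Ganardi–Lohrey hardness from exact computation to every factor below two (Theorem 4).
- We settle the boundary case and show that the additive term is needed (Theorem 5). This gives an unconditional dichotomy (Corollary 6).
- We show that the estimate does not transfer from paths to adjacency matrices unless TC⁰ = L (Proposition 7).

**Organization.** Section 2 collects the facts about trees, and Section 3 fixes the models. Section 4 states the results with proof sketches, and Section 5 concludes. The Appendix contains complete proofs.

**Related Works.** The closest results are those of Ganardi and Lohrey (2026) and Dutta et al. (2026), both on exact computation. Our algorithm uses multiplicative weights (Littlestone and Warmuth, 1994). Our reductions draw on coding with feedback (Berlekamp, 1964; Spencer and Winkler, 1992) and on arithmetization (Shamir, 1992; Shen, 1992). Appendix A describes what is borrowed from each.

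## 2 Branching Complexity and Its Encodings

### 2.1 Trees, Paths, and Selections

Trees are rooted and ordered, with arbitrary degrees. The number of vertices is n, and log has base two. A leaf has Strahler number 0. If the largest Strahler number among the children of v is M, then st(v) = M + 1 when at least two children attain M, and st(v) = M otherwise. The value at the root is st(T). It is at most log n, it is unchanged by subdividing edges, and it cannot increase when subtrees are deleted.

Depth-first search visits vertices at depths s₀, …, s₂ₙ₋₂. This sequence is the Dyck *path* of T, and its sequence of increments U = +1 and D = −1 is the Dyck *word*. The Strahler decoder of Dutta et al. for paths receives these heights in its input tokens. The word is computable from the path in AC⁰, and the path from the word in TC⁰.

A *selection* σ picks one child of each internal vertex. The other children are *light*. For a leaf ℓ, let cost_σ(ℓ) count the light vertices on the path from the root to ℓ. The following description is classical.

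**Lemma 1.** st(T) = min_σ max_ℓ cost_σ(ℓ).

For rationals 0 < β < α < 1, the promise problem **Gap(α, β)** asks to distinguish st(T) ≥ α log n from st(T) ≤ β log n. Its input is the path unless stated otherwise.

### 2.2 Sets of Strings as Trees

Let Ω be a finite product of finite alphabets, each of size at least two. The prefixes of the strings in a set A ⊆ Ω form a tree, the *trie* of A. Write st(A) for its Strahler number, with st(∅) = 0.

The trie of A × B is obtained by substituting the trie of B for each leaf of the trie of A. Hence

$$\mathrm{st}(A\times B)\le \mathrm{st}(A)+\mathrm{st}(B),\quad\text{with equality if }A,B\neq\emptyset. \tag{1}$$

**Lemma 2.** Let n ≥ 4|Ω|. Logspace-uniform constant-depth AND/OR/NOT circuits of size poly(n) map the indicator vector of A ⊆ Ω to the path of an n-vertex tree T with st(A) ≤ st(T) ≤ st(A) + 2. If all alphabets are binary and n is odd, then T is a full binary tree.

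## 3 Circuits and Transformers

AC⁰ consists of polynomial-size, constant-depth circuits with unbounded fan-in AND and OR gates and negations. Adding parity gates gives AC⁰[⊕], and adding majority gates gives TC⁰. Circuit classes are logspace-uniform. Our unconditional lower bounds also hold without uniformity.

**The Formula Game.** For x indexed by {0,1}²ᵈ, let F_d(x) be the truth value of

$$\forall u_1\,\exists y_1\cdots\forall u_d\,\exists y_d:\ x_{u_1y_1\cdots u_dy_d}=1 .$$

Unfolding a circuit into a balanced alternating formula reduces every NC¹ language to F_d by a projection, with d logarithmic in the input length.

Call a problem *weakly NC¹-hard* if F_d reduces to it by constant-depth circuits with parity gates and size 2^{poly(d)}. Such a problem is not in AC⁰[⊕], because majority lies in NC¹ and has no constant-depth circuits with parity gates of quasipolynomial size (Razborov, 1987; Smolensky, 1987). It is not in TC⁰ unless all of NC¹ has constant-depth threshold circuits of quasipolynomial size.

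**Encoders.** Like Dutta et al., we use unique hard attention with leftmost tie-breaking, ReLU feed-forward blocks, bilinear maps, and parameters that may depend on n. We also allow positional encodings, unmasked heads, and heads that average uniformly over the prefix. An averaging head is a causal softmax head with zero scores. Arithmetic is exact over the rationals.

## 4 Main Results

### 4.1 Realization of the Factor Two

**Algorithm 1. Reweighted heavy paths**

*Input:* a tree T and a rational ε ∈ (0, 1].

1. Set η = 1/⌈10/ε⌉, ρ = 1 + η and t = η⁻². Set C(ℓ) = 0 for every leaf ℓ.
2. Repeat t times:
   - Give each leaf the weight w(ℓ) = ρ^{C(ℓ)}. Let W(v) be the total leaf weight in the subtree of v.
   - At each internal vertex, select a child h with ρW(h) ≥ W(c) for all its siblings c. Call this selection σ.
   - Add cost_σ(ℓ) to C(ℓ) for every leaf.
3. Return E = (2/t) max_ℓ C(ℓ).

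**Theorem 3.** *Every run of Algorithm 1 satisfies*

$$\mathrm{st}(T)\le E\le 2\,\mathrm{st}(T)+\varepsilon\log n .$$

*For fixed ε, a run can be carried out*

1. *from the path, by AC⁰ circuits of depth O(ε⁻²) and size n^{O(1/ε)};*
2. *from the word, by an encoder with O(ε⁻²) layers, O(1) heads, O(1) embedding dimension and O_ε(log n)-bit numbers, using no CoT.*

*Proof Sketch.* The children selected most often form a selection of cost at most E, which gives the first inequality. For the second, one round multiplies the total weight by at most ρ^{(1+4η)st(T)}, whatever the current weights and the height of T. Approximate sums suffice to make the selections (Appendix C). ∎

### 4.2 Results on Optimality

**Theorem 4.** *If α < 2β, then Gap(α, β) is NC¹-hard under AC⁰ many-one reductions, even on full binary trees.*

*Proof Sketch.* We encode plays of the formula game as strings of coin tosses and answers. Pending universal moves bet on the coins, and a move must be answered once it has won enough. Balanced bets keep the number of answers small. If the formula is true, every coin sequence can be answered successfully. If it is false, a successful string must contradict the bets of the winning universal strategy almost half the time. This nearly halves the Strahler number of the trie (Appendix D). ∎

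**Theorem 5.** *The following problems are weakly NC¹-hard:*

1. *Gap(2β, β), for every rational 0 < β < 1/2;*
2. *for every 0 < ε < 1, computing from the path an estimate with*

$$\mathrm{st}(T)\le E\le(\log n)^{\varepsilon/12}\,\mathrm{st}(T)+(\log n)^{1-\varepsilon}.$$

*Proof Sketch.* We take the trie of accepting transcripts of an interactive proof. A long prover message costs at most one light vertex. The verifier keeps all its old claims, so a cheating prover needs an exceptional challenge in almost every round. This gives a large multiplicative gap at a small scale. Its product with the construction of Theorem 4 reaches the ratio two exactly (Appendix E). ∎

**Corollary 6.** *Let 0 < β < α < 1 be rational.*

1. *Gap(α, β) is in AC⁰ if and only if α > 2β. The same holds for AC⁰[⊕].*
2. *If α > 2β, a constant-depth encoder solves Gap(α, β) without CoT.*
3. *If α < 2β and TC⁰ ≠ NC¹, no Transformer whose forward pass is in TC⁰ solves it, even with polynomial padding and O(log n) CoT tokens from a fixed vocabulary.*

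*Proof.* For α > 2β, apply Theorem 3 with ε < α − 2β. For α ≤ 2β, Theorems 4 and 5 make the problem weakly NC¹-hard, so it is outside AC⁰[⊕]. For (3), a TC⁰ circuit can check all polynomially many candidate chains in parallel, and Theorem 4 applies. ∎

Part (3) covers the standard constant-depth average-hard-attention and polynomial-precision softmax models (Merrill and Sabharwal, 2023; Chiang, 2025).

***Remark (Trading the two errors).*** For 1 ≤ c ≤ 2 and γ ≥ 0, consider the guarantee st(T) ≤ E ≤ c·st(T) + γ log n. It is achievable in AC⁰ if γ > 1 − c/2: cap the estimate of Theorem 3 at ⌊log n⌋ and take a convex combination of the two upper bounds. It is NC¹-hard if γ < 1 − c/2: choose α < 2β < 1 with cβ + γ < α. In particular, the threshold for purely additive overestimates is ½ log n.

### 4.3 The Other Side of the Bijection

Dutta et al. ask whether realizations carry over between a tree and its path. For the estimate of Theorem 3 they do not, unless TC⁰ = L.

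**Proposition 7.** *Fix 0 < α < 1. Given the adjacency matrix and the root of T, distinguishing st(T) ≥ α log n from st(T) ≤ 2 is L-hard under AC⁰ reductions.*

## 5 Conclusion

At the scale log n, a constant number of layers determines the Strahler number within a factor of two. Any better factor is as hard as evaluating arbitrary Boolean formulas. Unless TC⁰ = NC¹, this factor measures the worst-case advantage of the long chains of Dutta et al. over one forward pass. Width, their other measure, has no such threshold: it is a maximum of up-step counts and lies in TC⁰ exactly. The best dependence of the depth on ε remains open.

## Limitations

Our encoder uses averaging, unmasked attention and positional encodings, so we do not claim the upper bound for the causal unique-hard-attention decoders of Dutta et al. The estimate is informative only when st(T) is a constant fraction of log n, and Theorem 5 shows that a restriction of this kind is necessary. The statements about TC⁰ are conditional. Theorem 5 uses quasipolynomial reductions and trees of unbounded degree.

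## A Related Works

Ganardi and Lohrey (2026) also prove L-completeness for trees given by pointers, already for a fixed threshold. Proposition 7 is a gap version of that hardness result for trees of arbitrary degree. Amiri et al. (2025) prove CoT lower bounds for unique hard attention, a more restrictive model than the circuits considered here.

Lemma 1 presents st(T) as a deterministic mistake bound for predicting a branch of T. The factor two between deterministic and randomized mistake bounds is classical (see Filmus et al., 2023), and our rounding step is that argument. The additional ingredient is Lemma 8, which lets a constant number of parallel rounds suffice. Manurangsi and Rubinstein (2017) study approximation of mistake bounds for general concept classes, where the issue is polynomial time.

Kalai et al. (2012) and Braverman et al. (2018) use interactive coding with feedback to make formulas resilient to errors. Ghaffari and Haeupler (2014) list-decode interactive protocols at error rates approaching 1/2. Lemma 9 is in this spirit, and its rule of alternating bets along a sorted list comes from Spencer and Winkler (1992).

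Lemma 10 uses Shen's (1992) linearization, applied to a small formula in the manner of Goldwasser et al. (2008). It also uses the standard merging of claims along a curve.

## B Missing Proofs of Lemmas and Propositions

**Proof of Lemma 1.** Select a child of largest Strahler number at every vertex. Each step to a light child then lowers the Strahler number, so every cost is at most st(T).

Conversely, fix a selection and let k = st(T) ≥ 1. A lowest vertex of Strahler number k has two children of Strahler number k − 1, and one of them is light. Induction in its subtree gives a leaf of cost at least k. ∎

**Proof of Lemma 2.** Let K_s be a tree with s vertices: a path if s is even, and a full binary comb if s is odd. In both cases st(K_s) ≤ 1.

The trie P of Ω has fewer than 2|Ω| vertices. Form an n-vertex tree P′ whose root has the two subtrees P and K_{n−1−|P|}. Call a vertex of P′ *live* if it is the root or a prefix of a string in A, and *dead* otherwise. Obtain T by replacing each maximal dead subtree, of size s say, with K_s. If the alphabets are binary and n is odd, all these sizes are odd and T is full binary.

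The tree T contains the trie of A, so st(T) ≥ st(A). For the upper bound, use optimal selections on this trie and on each K_s, and select P at the root. A branch pays at most st(A) in the trie, one on leaving the live vertices, and one inside K_s.

Each replacement occupies the same time interval of the depth-first search as the subtree it replaces. Thus s_τ is determined by τ and by the topmost dead vertex, if any, on the branch of P′ leading to the vertex visited at time τ. Liveness is an OR of input bits, so constant depth suffices. The indices and heights involved depend only on Ω and n, and are computable in logarithmic space. ∎

**Proof of Proposition 7.** Given a directed path by its successor relation, and two distinct vertices a and b, deciding whether a precedes b is L-complete under AC⁰ reductions (Etessami, 1997). Prepend a new first vertex, and let ν be the resulting number of vertices.

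Take the vertices of a complete binary tree of height k, with parent function p but without its edges. Attach its root to a new root o. For each of its other vertices v, take a fresh copy of the directed path, with edges pointing from parent to child, and modify it as follows:

- Delete the edges entering a and b, and make a and b children of o.
- Make the first vertex a child of p(v).
- Make v a child of the former predecessor of a.

If a precedes b, each v hangs by a path from p(v). The resulting tree contains a subdivision of the complete binary tree, so st(T) ≥ k.

Otherwise each v hangs by a path from o and has at most two bare paths below it. Every child of o then has Strahler number at most one, so st(T) ≤ 2.

Finally, n ≤ 2^{k+1}(ν + 1). Taking k = c⌈log ν⌉ for a large constant c gives k ≥ α log n and n = poly(ν). ∎

## C Realizing Algorithm 1

### C.1 The Approximation Guarantee

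Let λ = 1/(1 − ηρ). Then ρ ≤ λ and 1 − 1/λ = ηρ.

**Lemma 8.** *One round multiplies the total leaf weight by at most λ^{st(T)}.*

*Proof.* Define W⁺(ℓ) = W(ℓ) at leaves. At a vertex v with selected child h, put

$$W^+(v)=W^+(h)+\rho\sum_{c\ne h}W^+(c),$$

where c ranges over the children of v. At the root, W⁺ is the new total weight. We prove W⁺(v) ≤ λ^{st(v)}W(v) by induction.

Let k = st(v), and let g be a child of largest Strahler number. Every other child has Strahler number at most k − 1. If g = h, the claim follows from ρ ≤ λ. If g ≠ h, then

$$\begin{aligned}\lambda^{-k}W^+(v)&\le \frac{W(h)}{\lambda}+\rho W(g)+\sum_{c\ne g,h}W(c)\\&=W(v)+\eta\big(W(g)-\rho W(h)\big)\le W(v),\end{aligned}$$

where the last step is the selection rule. ∎

**Proof of the inequalities in Theorem 3.** Let σ\* pick at each internal vertex a child that was selected most often. Every other child was light in at least t/2 rounds. Therefore C(ℓ) ≥ (t/2) cost_{σ\*}(ℓ) for every leaf, and Lemma 1 gives E ≥ st(T).

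By Lemma 8, every leaf ends with ρ^{C(ℓ)} ≤ nλ^{t·st(T)}. Hence

$$E\le 2\,\mathrm{st}(T)\,\frac{\ln\lambda}{\ln\rho}+\frac{2\ln n}{t\ln\rho}.$$

We have ln λ ≤ λ − 1 = ηρλ and ln ρ ≥ η/ρ. Since η ≤ 1/10, the ratio ln λ/ln ρ is at most ρ²λ ≤ 1 + 4η. The last term is at most 2ρη ln n ≤ 2η log n. Using st(T) ≤ log n, we obtain

$$E\le 2\,\mathrm{st}(T)+10\eta\log n\le 2\,\mathrm{st}(T)+\varepsilon\log n.\qquad∎$$

In particular E ≤ 3 log n. So in every run, complete or partial, all counters are at most B = ⌈(3t/2) log n⌉, and all weights are at most n^{O(1/ε)}.

### C.2 The Circuits

We use approximate counting (Ajtai, 1993) in the following form. It follows from Goldberg and Zwick (1995, Theorem 4.2), restated by Keppeler et al. (2026, Proposition 2.6), and the simulation of constant-time PRAMs by AC⁰.

**Fact.** Given N integers in [0, N) with sum S, uniform AC⁰ circuits compute an integer between S and (1 + log⁻²N)S. In particular, they compute S exactly when S < log²N.

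**Proof of Theorem 3(1).** Identify each vertex with the time of its first visit. Then v lies in the subtree of u exactly when u ≤ v and s_τ ≥ s_u for all τ ∈ [u, v]. So the ancestor, parent and leaf predicates are in AC⁰.

Take N = n^{O(1/ε)} large enough. We may assume that n is large, so that log⁻²N ≤ η/3 and B < log²N.

In each round, obtain the integer ⌈(3/η)ρ^{C(ℓ)}⌉ from a table indexed by C(ℓ) ≤ B. Apply the Fact to the leaves below each vertex v. The result lies between (3/η)W(v) and (1 + η/3)²(3/η)W(v). Since (1 + η/3)² ≤ ρ, the leftmost child with the largest result satisfies the selection rule.

Each cost is at most B, so the Fact computes it exactly. A round therefore has depth bounded by an absolute constant, as does the final maximum. ∎

### C.3 The Encoder

**Proof of Theorem 3(2).** We use two primitives, each taking O(1) layers.

- *Prefix sum.* Average a coordinate over the prefix and multiply by the position.
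- *Lookup.* Take an integer query a, integer keys b_j and polynomially bounded priorities y_j. Use the attention score Γ(2ab_j − b_j²) + y_j, with Γ > 2 max|y_j|. If a visible position has key a, the head returns the leftmost such position of largest priority.

Comparisons of integers take constantly many ReLU units.

The input is the word enclosed in one extra pair U, D, with letters q_τ = ±1 for 1 ≤ τ ≤ 2n. Each vertex owns one opening and one closing position. The positional encoding is (τ, ρ^{min(τ−1, B)}).

First compute h_τ = Σ_{j≤τ} q_j + 1[q_τ = −1], which is one more than the depth of the owner of τ. Then perform three lookups.

| Result | Mask | Key at j | Query | Priority |
|---|---|---|---|---|
| opening position o(τ) of the owner | causal | q_j h_j | h_τ | j |
| opening position p(τ) of its parent | causal | q_j h_j | h_τ − 1 | j |
| closing position c(τ) of the owner | none | q_j o(j) | −o(τ) | 0 |

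Reset p(τ) to 0 when h_τ = 1. Initialize C_τ = 0 and w_τ = 1[c(τ) = τ + 1]. This places unit weight on the opening position of each leaf.

One round consists of four operations.

1. With P the prefix sum of w, compute W_τ = P_{c(τ)} − P_{o(τ)} + w_{o(τ)} by lookups keyed on position. This is the weight of the owner's subtree.
2. Perform an unmasked lookup with key p(j), query p(τ) and priority W_j. All siblings receive the same position j, owned by a heaviest sibling. Set g_τ = 1[o(j) ≠ o(τ)], which indicates a light owner.
3. Compute κ_τ = Σ_{j≤τ} q_j g_j, the number of light vertices open at time τ. At the opening position of a leaf, this is its cost.
4. Since κ_τ ≤ min(B, n − 1), position κ_τ + 1 holds ρ^{κ_τ}. Look it up, multiply w_τ by it, and add κ_τ to C_τ.

After t rounds, one head finds max_τ C_τ. This maximum is attained at a leaf, since costs do not decrease down a branch. Scaling by 2/t gives E. Scratch coordinates are reused between rounds, and all numerators and denominators have O_ε(log n) bits. ∎

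## D Hardness Below the Factor Two

**Lemma 9.** *Let d, r ≥ 1 and m ≥ 8dr² be integers, and let J = ⌊m/r⌋. There are sets A_x ⊆ {0,1}^{m+J} such that*

$$F_d(x)=1\ \Rightarrow\ \mathrm{st}(A_x)\ge m,\qquad F_d(x)=0\ \Rightarrow\ \mathrm{st}(A_x)\le \frac m2+\frac{2m}{r}.$$

*Membership of each string in A_x is a conjunction of bits of x. For fixed r, whether a given bit occurs in this conjunction is decidable in space O(m).*

*Proof.* A *request* is a partial play π = u₁y₁⋯u_j awaiting an existential move, together with an integer score. A reader starts with the requests 0 and 1, both of score zero. It scans the string for m rounds, each as follows.

1. Sort the requests stably by decreasing score, and assign them the bets 0, 1, 0, 1, … in that order.
2. Read one bit, the *coin*. Each request whose bet equals the coin gains r. The others lose r + 1.
3. *Serve*, in list order, every request π whose score is at least 10r². To serve π, delete it and read one bit y, the *answer*. If |πy| = 2d, record the play πy. Otherwise append the requests πy0 and πy1 with score zero.

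Unread bits are ignored. The string belongs to A_x if x equals 1 on every recorded play. The reader does not depend on x, so this condition is a conjunction.

**At most J answers are read.** Give a request of score s the wealth exp(s/(5r²)). A win multiplies its wealth by 1 + b, where b = e^{1/(5r)} − 1 ≤ 2/(5r). Since e^z ≤ 1 + z + z² for |z| ≤ 1,

$$e^{r/(5r^2)}+e^{-(r+1)/(5r^2)}\le 2-\frac1{5r^2}+\frac{r^2+(r+1)^2}{25r^4}\le2 .$$

So a loss multiplies wealth by at most 1 − b.

At the start of a round, every request has wealth below e². The bets alternate along a sorted list, so the total wealths betting on 0 and on 1 differ by at most e². A coin therefore raises the total wealth by at most be² < 3/r.

Serving a request lowers the total by at least e² − 2 > 5. The total starts at 2 and stays nonnegative. Thus the number of answers is at most (2 + 3m/r)/5 ≤ m/r, and the reader never runs out of bits.

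**True formulas.** Fix a winning existential strategy. For each of the 2^m coin sequences, give the answers prescribed by this strategy and fill the unread positions with zeros. All recorded plays follow the strategy, so these strings lie in A_x. Two of them agree up to their first differing coin. Their trie is therefore a subdivided complete binary tree of height m, and st(A_x) ≥ m.

**False formulas.** Fix a winning universal strategy. Its first move is a request, which we call the *champion*. When the champion π is served with answer y, the new champion is πyu, where u is the strategy's reply. Serving the d-th champion would record a play on which x is 0. Hence, along any string of A_x, every round has a champion and there are at most d champions in all.

Suppose the champion wins its bet in g of the m rounds. Each champion starts with score zero and ends with score below 10r² + r ≤ 11r². Summing their final scores gives

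$$rg-(r+1)(m-g)\le 11dr^2\le \tfrac{11}{8}m .$$

It follows that

$$g\le \frac m2+\frac{15m}{8(2r+1)}\le\frac m2+\frac mr .$$

Define a selection on the trie of A_x. Where the next bit is a coin and both children exist, select the child that *contradicts* the champion's bet. This bet is determined by the prefix. Select arbitrarily elsewhere.

A coin then contributes a light vertex only when the champion wins, and there are J other positions. Lemma 1 gives st(A_x) ≤ m/2 + 2m/r.

**Space.** The list has at most J + 2 entries, with scores in [−(r + 1)m, 11r²]. For fixed r, the sorted scores take O(m) bits when consecutive differences are written in unary.

To test whether a given play is recorded, we need not store the names of the requests. At most one pending request is a prefix of that play, and it suffices to track its length and its rank in the list. The next sorted list and the new rank are computed from the old ones by counting. ∎

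**Proof of Theorem 4.** Since α < 1 and α < 2β, we can fix r with

$$\alpha(1+1/r)<1,\qquad \alpha(1/2+2/r)<\beta .$$

Put N = ⌈8r²/α⌉d, n = 2^N − 1 and m = ⌈αN⌉. Then m ≥ 8dr², and n is polynomial in the length 4^d of x. For large d we also have n ≥ 4·2^{m+J}.

Lemmas 9 and 2 produce, in AC⁰, the path of a full binary tree T with n vertices. The circuits are logspace-uniform because m = O(d). If F_d(x) = 1, then st(T) ≥ m ≥ α log n. If F_d(x) = 0, then for large d

$$\mathrm{st}(T)\le(1/2+2/r)m+2\le\beta\log n .\qquad∎$$

## E The Boundary and the Additive Term

**Lemma 10.** *For integers d, K ≥ 1, put*

$$D=d(2d+1),\quad R=2KD,\quad \Delta=8dR,\quad \Lambda=1+D\Delta=\Theta(Kd^5).$$

*Let a ≥ 2K(1 + log Δ) be an integer, and let k = aR. There are a product Ω of size 2^{Λk} and sets B_x ⊆ Ω such that*

$$F_d(x)=1\ \Rightarrow\ \mathrm{st}(B_x)\ge k,\qquad F_d(x)=0\ \Rightarrow\ \mathrm{st}(B_x)\le k/K .$$

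*Membership of each string in B_x is either identically false or a conjunction of at most k affine equations in x over 𝔽₂.*

*Proof.* **Arithmetization.** Let 𝔽 be the field with 2^a elements. Let M_j(z₁, …, z_j) be the multilinear polynomial whose value at a Boolean point is the value of the game after those j moves. Thus M₂d is the multilinear extension of x, and M₀ = F_d(x).

To obtain M_{j−1} from M_j, first combine its restrictions f and g at z_j = 0 and z_j = 1. Use fg for a universal move and f + g − fg for an existential one. Then, for each i < j, apply

$$Q\mapsto(1-z_i)\,Q|_{z_i=0}+z_i\,Q|_{z_i=1}.$$

This preserves the values at Boolean points and makes the polynomial linear in z_i.

Altogether there are D operations. They give polynomials Q_D = M₂d, Q_{D−1}, …, Q₀ = F_d(x), viewed on 𝔽²ᵈ. Each has degree at most two in every variable, and so total degree at most 4d. They satisfy

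$$Q_i(z)=G_i\big(z,\,Q_{i+1}(z^{i,0}),\,Q_{i+1}(z^{i,1})\big). \tag{2}$$

Here G_i does not depend on x, and z^{i,b} is z with one coordinate, determined by i, set to b.

**The reader.** It keeps lists S₀, …, S_D. An entry (z, y) of S_i is the claim Q_i(z) = y. Initially S₀ holds the claim Q₀(0) = 1, and the other lists are empty. Claims are never deleted. Each of R rounds proceeds as follows.

1. For each i < D, list the points z^{i,0} and z^{i,1} of all claims in S_i. There are at most 2R of them. By a fixed rule, choose a curve γ_i: 𝔽 → 𝔽²ᵈ of degree below 2R that passes through them at distinct parameters. This is possible since |𝔽| ≥ 2R.
2. Read *one symbol*, consisting of D univariate polynomials p₀, …, p_{D−1} of degree below Δ. Check every claim of every S_i with i < D against (2). In place of the two values of Q_{i+1}, use the values of p_i at the corresponding parameters.
3. Read a *bits*, forming an element ξ ∈ 𝔽. For each i < D, add the claim (γ_i(ξ), p_i(ξ)) to S_{i+1}.

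A string belongs to B_x if all checks pass and all claims in the final S_D are true. There are 2^{aR(1+DΔ)} = 2^{Λk} strings in all. Only the R claims in S_D involve x. Each is an 𝔽-linear equation in x, and so amounts to a equations over 𝔽₂.

**True formulas.** Always supply p_i = Q_{i+1} ∘ γ_i, which has degree below Δ. All claims are then true and all checks pass, whatever the aR bits are. These strings span a subdivided complete binary tree of height k.

**False formulas.** The claim in S₀ is false. At the start of any round along a string of B_x, let i be the largest index such that S_i contains a false claim. This index never decreases, and it stays below D to the end.

The false claim passes its check, so (2) forces p_i ≠ Q_{i+1} ∘ γ_i. These two polynomials therefore agree on a set Z of fewer than Δ elements. The set Z is determined before the bits of ξ are read. If ξ ∉ Z, a false claim enters S_{i+1} and the index increases. Hence ξ ∉ Z in at most D rounds.

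Define a selection on the trie of B_x. Within a block of a bits, whenever both children exist, select one that is consistent with at least half of the remaining elements of Z. Select arbitrarily elsewhere.

If ξ ∈ Z, each light step at least halves the number of remaining elements, so the block costs at most log Δ. Any other block costs at most a, and each symbol costs at most one. By Lemma 1,

$$\mathrm{st}(B_x)\le R(1+\log\Delta)+Da\le\frac{k}{2K}+\frac{k}{2K}=\frac kK.\qquad∎$$

**Proof of Theorem 5.** In both parts d is large and log n is polynomial in d. Lemmas 2, 9 and 10 then give reductions of constant depth and size 2^{poly(d)}, with parity gates.

*(1)* Let α = 2β, and fix a positive integer c with 1 + 1/c < 1/α. Apply Lemma 10 with K = 4 and a = d⁵, so that k = Θ(d⁷) and Λ = Θ(d⁵). Apply Lemma 9 with m = cΛk and r = 16cΛ. Its hypothesis m ≥ 8dr² reads k ≥ 2048cdΛ, which holds for large d.

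By (1), st(A_x × B_x) ≥ m + k if the formula is true. If it is false, then

$$\mathrm{st}(A_x\times B_x)\le \frac m2+\frac k8+\frac k4=\frac{m+k}{2}-\frac k8 .$$

The logarithm of the size of the ambient product is at most m + k/16 + Λk ≤ (1 + 1/c)(m + k). So Lemma 2 applies with n = 2^N, where N = ⌊(m + k)/α⌋. True formulas give st(T) ≥ αN. False formulas give

$$\mathrm{st}(T)\le\beta(N+1)-k/8+2\le\beta N .$$

*(2)* Let b = ⌈11/ε⌉, so that 12 ≤ b < 12/ε. Apply Lemma 10 with K = d and a = d^{b−9}, and then Lemma 2 with n = 2^{Λk+2}. Here k = Θ(d^{b−6}) and log n = Θ(d^b). Consequently

$$(\log n)^{\varepsilon/12}=o(d),\qquad(\log n)^{1-\varepsilon}=O(d^{\,b-11})=o(k).$$

True formulas give E ≥ k. False formulas give E ≤ o(d)·(k/d + 2) + o(k) = o(k). Comparing E with k therefore decides F_d(x). ∎
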